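# Quadratic partitions of dimension-free size and their application to data-driven control design for switched affine systems

Claude

*Autonomous unpublished manuscript*

**Summary.** Seuret, Albea and Gordillo gave sufficient LMI conditions, based on noisy data, under which a law selecting the smallest of several quadratic functions stabilizes a switched affine system. This paper shows that such laws, with constant offsets allowed, match every causal controller up to an arbitrary margin $\epsilon$. The data are persistently exciting, and the matrices may vary in time within the set consistent with them. Suppose that some causal controller steers the state exponentially to a union of $N$ ellipsoids under disturbances of norm at most $\lambda+\epsilon$. Then, under the bound $\lambda$, a quadratic switching law makes a compact set within distance $\epsilon$ of that union globally exponentially stable. Once $\epsilon$, $N$, the number of modes, a norm bound and the decay constants are fixed, the number of quadratic functions is independent of the state dimension, and the design takes polynomial time. The dependence on these fixed parameters is a tower of exponentials, so the contribution is theoretical.

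## 1 Introduction

Data-driven control replaces a model by the set of all models that explain some experiments. For linear systems, robust control tools turn this set into tractable Linear Matrix Inequalities (LMIs) [2, 3, 4]. Switched affine systems, which describe power converters among other devices, are harder to treat. Their only input is the choice of a mode, and their state generally converges to a set rather than to a point [5, 6].

The main result of Seuret, Albea and Gordillo [1, Theorem 2] is a data-based LMI attached to a prescribed periodic sequence of modes, called a cycle. Its feasibility yields a stable union of ellipsoids. The number of quadratic functions in the control law does not depend on the state dimension $n$, and the test has polynomial size in $n$. The condition is, however, only sufficient. It may fail for every cycle, or certify an attractor arbitrarily larger than necessary. Other sufficient designs use Lyapunov–Metzler inequalities for switched linear systems [7], scenario optimization [8] or, in continuous time, weighted $p$-norms [9].

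Symbolic methods remove such conservatism at a high price. Finite abstractions are available under incremental stability [10], and Li and Liu [11] solve reach-and-stay problems on compact domains whenever they are solvable with a disturbance margin. These methods grid the state space, and their worst-case size is exponential in $n$. Mode sequences avoid the grid for incrementally stable systems, with a precision limited by the noise [12]. They also do so for known switched linear systems without disturbances [13]. This leaves the following question: *can a data-driven design compete with all feedback controllers while keeping the scaling in $n$ of [1]?*

An affirmative answer is given here for each fixed accuracy and fixed bounds on the problem. No mode or cycle is required to be stable. The objectives are as follows.

- Build a partition by quadratic forms, of size independent of $n$, in which the points of each cell are related by approximate symmetries of given matrices.
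- Deduce a model-based stabilization certificate that is sufficient and, up to a margin, necessary.
- Compute this certificate from data in polynomial time, and compare it with [1, Theorem 2].

Necessity is understood against matrices that may vary in time within the consistency set, which is also the robustness certified by the LMIs of [1]. The new certificate is a finite family of quadratic feasibility tests, not an LMI.

Section 2 presents the technical lemmas. Sections 3 and 4 treat the model-based and data-driven problems. Section 5 optimizes the attractor, and Section 6 gives two examples.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb B$ the closed unit ball and $\mathbb S^n$ the set of symmetric matrices. We write $[X,Y]=XY-YX$. A star denotes the conjugate transpose, and a superscript $\mathrm c$ the entrywise conjugate. For $x\in\mathbb R^n$ and $U\in\mathbb R^{n\times n}$,
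$$\bar x=\begin{bmatrix}x\\1\end{bmatrix},\qquad \hat x=\frac{\bar x}{\|\bar x\|},\qquad \bar U=\operatorname{diag}(U,1).$$

## 2 Quadratic partitions and approximate symmetries

### 2.1 New lemmas for dimension-free analysis

Let $O_1,\dots,O_p$ be real square matrices. For a word $\omega$ over $\{1,\dots,p\}$, let $O_\omega$ be the corresponding product, the empty word giving $I$. Given a length $\ell$, set
$$\Gamma(x,y)=\big(x^\top O_\omega y\big)_{|\omega|\le\ell}.$$
Four real unit vectors $x_0,\dots,x_3$ are called *$\delta$-exchangeable* if the following hold in the maximum norm:

- any two of the vectors $\Gamma(x_i,x_i)$ differ by at most $\delta$;
- any two of the vectors $\Gamma(x_i,x_j)$ with $i\ne j$ differ by at most $\delta$.

**Lemma 1.** *For $p\ge1$ and $\eta\in(0,1]$, there exist $\ell$ and $\delta\in(0,1]$, depending only on $(p,\eta)$, with the following property. Let $O_1,\dots,O_p$ have norm at most one and form a list closed under transposition. If $x_0,\dots,x_3$ are $\delta$-exchangeable, then some real skew-symmetric $J$ satisfies*
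$$\|J\|\le\pi,\qquad \|[J,O_k]\|\le\eta\quad\forall k,\qquad \|e^Jx_0-x_1\|\le\eta .$$

*Proof.* Put $\alpha=\eta/(8\pi\sqrt{2p})$, and choose $\ell,\delta$ such that $(2\delta^2+2^{-\ell})^\alpha\le\alpha$. Define
$$s=\frac{x_0+x_1}{2},\qquad z=\frac{(x_0-x_1)+\mathrm i(x_2-x_3)}4,\qquad G=\sum_{\omega}(2p)^{-|\omega|}O_\omega zz^*O_\omega^\top ,$$
where the sum runs over all words. Since $\|z\|^2\le1/2$, we have $\operatorname{tr}G\le1$. Hence
$$zz^*\preceq G\preceq I,\qquad O_kGO_k^\top\preceq2p\,G. \tag{1}$$
Let $D=G^\alpha$. The rest of the proof has three steps.

*Step 1: $D$ almost commutes with the list.* For $t>0$, let $G_t=G+tI$ and $F(\xi)=G_t^{-\xi}O_kG_t^{\xi}$, $\xi\in\mathbb C$. The last inequality in (1) also holds with $G_t$ in place of $G$, for both $O_k$ and $O_k^\top$. Thus $\|F(\xi)\|\le\sqrt{2p}$ on the lines $\operatorname{Re}\xi=\pm1/2$, and between them by the three-lines theorem.

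The Schwarz lemma on the disc of radius $1/2$ gives $\|F(\alpha)-O_k\|\le4\sqrt{2p}\,\alpha$. Multiplying on the left by $G_t^\alpha$ and letting $t\to0$ yields
$$\|[D,O_k]\|\le4\sqrt{2p}\,\alpha. \tag{2}$$

*Step 2: action of $D$.* By (1), $z=G^{1/2}z'$ with $\|z'\|\le1$. Since $\sqrt t\,(1-t^\alpha)\le\alpha\sqrt t\log(1/t)\le\alpha$ on $(0,1]$, we get $\|Dz-z\|\le\alpha$.

Expanding the products and using exchangeability gives $|z^\top O_\omega z|\le\delta$ and $|s^\top O_\omega z|\le\delta$ for $|\omega|\le\ell$. Therefore $v^*Gv\le2\delta^2+2^{-\ell}$ for $v\in\{z^{\mathrm c},s\}$. As $\|v\|\le1$ and $2\alpha\le1$, Hölder's inequality gives
$$\|Dv\|\le(v^*Gv)^\alpha\le\alpha .$$

*Step 3: the rotation.* The matrix $J=\mathrm i\pi(D-D^{\mathrm c})$ is real and skew-symmetric. Its norm is at most $\pi$, because $D$ and $D^{\mathrm c}$ both lie between $0$ and $I$. By (2), $\|[J,O_k]\|\le\eta$.

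Step 2 gives $\|Jz-\mathrm i\pi z\|\le2\pi\alpha$ and $\|Js\|\le2\pi\alpha$. Since $J$ is skew-Hermitian, it follows that $\|e^Jz+z\|\le2\pi\alpha$ and $\|e^Js-s\|\le2\pi\alpha$. Finally, $x_0=s+2\operatorname{Re}z$ and $x_1=s-2\operatorname{Re}z$, so $\|e^Jx_0-x_1\|\le6\pi\alpha\le\eta$. ∎

Matrices $P_1,\dots,P_m\in\mathbb S^{n+1}$ define closed *cells* $\mathcal X_i=\mathcal X_i^0$, which cover $\mathbb R^n$, and enlarged cells
$$\mathcal X_i^\tau=\{x\in\mathbb R^n:\ \hat x^\top P_i\hat x\le\min_l\hat x^\top P_l\hat x+\tau\}.$$
This family is called a partition, although cells may overlap or be empty.

**Lemma 2.** *For $p\ge1$ and $\eta\in(0,1]$, there exist $m$ and $\tau>0$, depending only on $(p,\eta)$, with the following property. For every $n$ and all $O_1,\dots,O_p\in\mathbb R^{(n+1)\times(n+1)}$ of norm at most one, there are $P_1,\dots,P_m\in\mathbb S^{n+1}$ of norm at most one such that, whenever $x,x'\in\mathcal X_i^\tau$, some $2\pi$-Lipschitz path of orthogonal matrices $(U_t)_{t\in[0,1]}$ satisfies*
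$$U_0=I,\qquad \|\bar U_tO_k\bar U_t^\top-O_k\|\le\eta\quad\forall t,k,\qquad \min_\pm\|\bar U_1\hat x\pm\hat x'\|\le\eta. \tag{3}$$

*Proof.* Add to the list all transposes and the matrix $ee^\top$, where $e$ is the last basis vector. Take $\ell,\delta$ from Lemma 1 for this list and for $\eta'=\eta/6$. Throughout the proof, "bounded" means bounded in terms of $(p,\eta)$.

*Step 1: there is a bounded $m_0$ such that any $m_0$ unit vectors contain a $(\delta/8)$-exchangeable quadruple.* Divide $[-1,1]$ into intervals of length at most $\delta'$. Colour each pair $i<j$ by the intervals containing the entries of $\Gamma(x_i,x_j)$ and $\Gamma(x_i,x_i)$. The number of colours does not depend on $n$. For $m_0$ large, Ramsey's theorem provides $2k+1$ vectors all of whose pairs have the same colour. Discard the last one, and let $g_1,g_2$ be the means of the first $k$ and of the remaining $k$ vectors.

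The products $x_i^\top x_j$, $i\neq j$, lie in one interval, so $\|g_1-g_2\|^2\le2\delta'+4/k$. For $i<j$, $\Gamma(x_i,x_j)$ is within $\delta'$ of $\Gamma(g_1,g_2)$. By closure under transposition, $\Gamma(x_j,x_i)$ is within $\delta'$ of $\Gamma(g_2,g_1)$. These two averages differ by at most $2\|g_1-g_2\|$.

Any four of the selected vectors are therefore exchangeable with tolerance $2\delta'+2\sqrt{2\delta'+4/k}$. This is at most $\delta/8$ for suitable $\delta'$ and $k\ge2$.

*Step 2: reference vectors.* Start from an empty list. As long as some unit vector is not $(\delta/4)$-exchangeable with any three entries of the list, append it. By Step 1, this process stops with fewer than $m_0$ entries $y_k$. Every unit vector is then $(\delta/4)$-exchangeable with three of them.

*Step 3: the cells.* Let $\psi(\xi)$ collect the linear forms $y_k^\top O_\omega\xi$ with $|\omega|\le\ell$. Let $\phi(\xi)\in\mathbb R^f$ collect the quadratic forms $\Gamma(\xi,\xi)$ and the entries of $\psi(\xi)\psi(\xi)^\top$. Each of these forms has norm at most one. After padding with zeros, $f$ depends only on $(p,\eta)$.

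Put $\tau'=\delta^2/32$, and take a grid $\phi_1,\dots,\phi_m$ of $[-1,1]^f$ with Euclidean covering radius at most $\tau'/4$. Define
$$\xi^\top P_i\xi=\frac{\|\phi_i\|^2\|\xi\|^2-2\phi_i^\top\phi(\xi)}{3f},\qquad \tau=\frac{\tau'^2}{16f}.$$
Then $\|P_i\|\le1$, and $x\in\mathcal X_i^\tau$ implies
$$\|\phi(\hat x)-\phi_i\|^2\le\tau'^2/16+3f\tau=\tau'^2/4 .$$

Hence $x,x'\in\mathcal X_i^\tau$ gives $\|\phi(\hat x)-\phi(\hat x')\|\le\tau'$. Any two vectors $\psi,\psi'$ satisfy
$$\min_\pm\|\psi\pm\psi'\|^2\le\|\psi-\psi'\|\,\|\psi+\psi'\|\le\sqrt2\,\|\psi\psi^\top-\psi'\psi'^\top\|_F .$$
So, for one choice of sign, replacing $\hat x$ by $\pm\hat x'$ changes each entry of $\Gamma(\hat x,\hat x)$, $\Gamma(y_k,\hat x)$ and $\Gamma(\hat x,y_k)$ by at most $\delta/4$. Consequently, $\hat x$ and $\pm\hat x'$ are $\delta$-exchangeable with the same three reference vectors.

*Step 4: the path.* Lemma 1 gives $J,J'$ such that $e^J\hat x$ and $\pm e^{J'}\hat x'$ are within $\eta'$ of the same reference vector. Since $Je=[J,ee^\top]e$, we have $\|Je\|\le\eta'$.

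Set the last row and column of $J$ to zero, and call the result $J_0$. Then
$$\|J_0\|\le\pi,\qquad \|e^{J}-e^{J_0}\|\le\|J-J_0\|\le\eta',\qquad \|[J_0,O_k]\|\le3\eta' .$$
Define $J_0'$ in the same way. The path $\bar U_t=e^{-tJ_0'}e^{tJ_0}$ is $2\pi$-Lipschitz, and the two errors in (3) are at most $6\eta'$ and $4\eta'$. ∎

On bounded sets, the last inequality in (3) controls the ordinary distance. Indeed, suppose that $\min_\pm\|\hat x\pm\hat x'\|\le\eta\le1/(2+2\|x'\|)$. The last coordinates force the minus sign, and dividing by them gives
$$\|x-x'\|\le2\eta\,(1+\|x'\|)^2. \tag{4}$$

### 2.2 Comparison with existing tools

The cells of a grid have small diameter, so their number grows exponentially with $n$. The cells of Lemma 2 may be large. Their points are only required to be almost indistinguishable for the given matrices.

Several ideas come from functional analysis. The matrix $D$ plays the role of a quasicentral approximate unit [14]. Joining nearly equal states by a path of almost central unitaries is the mechanism used by Kishimoto, Ozawa and Sakai [15]. Step 1 of Lemma 2 is a finite form of the stability of Hilbert space [16]. What the control problem needs, and Lemma 2 provides, is a real version that is uniform in the dimension and described by quadratic forms.

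The S-procedure of [1] will be replaced by the following exact test, which goes back to Barvinok [17].

**Lemma 3** (Grigoriev and Pasechnik [18]). *Fix $k$. Given a Boolean combination of $k$ strict or non-strict inequalities of degree at most two, with rational coefficients and any number of variables, one can decide its feasibility in polynomial time. If it is feasible, a real algebraic solution can be computed in polynomial time.*

The result of [18] concerns the zeros of a polynomial composed with a quadratic map that has a fixed number of components. The form above follows by enumerating the sign patterns, writing $q\ge0$ as $q-s^2=0$ and $q>0$ as $qs^2-1=0$, and summing the squares of these equations.

## 3 Quadratic switching laws for perturbed switched affine systems

### 3.1 System data

Consider the system
$$x^+=Ax+B+w,\qquad [A\ B]\in\Sigma_\sigma,\qquad \|w\|\le\lambda, \tag{5}$$
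where $x\in\mathbb R^n$ and the mode $\sigma\in\mathbb K=\{1,\dots,K\}$ is the control input. The matrix $\Theta=[A\ B]$ and the disturbance $w$ may change at every step. The bound on $\|w\|$ is called the *level*. The uncertainty sets and the target are
$$\Sigma_j=\{\Theta_j+Q_j^{1/2}\Delta M_j^{1/2}:\|\Delta\|\le1\},\qquad \mathcal T=\bigcup_{l=1}^N\big(\rho_l+\Pi_l^{1/2}\mathbb B\big), \tag{6}$$
with $Q_j,M_j,\Pi_l\succeq0$. Let $a\ge1$ satisfy
$$\lambda,\ \|Q_j\|,\ \|M_j\|,\ \|\rho_l\|,\ \|\Pi_l\|,\ \max_{\Theta\in\Sigma_j}\|\Theta\|\ \le\ a\qquad\forall j,l. \tag{7}$$

Given $P_1,\dots,P_m\in\mathbb S^{n+1}$ and labels $\nu(i)\in\mathbb K$, the control law is
$$\sigma\in u(x)=\Big\{\nu(i):\ i\in\operatorname*{argmin}_l\ \bar x^\top P_l\bar x\Big\}=\{\nu(i):x\in\mathcal X_i\}. \tag{8}$$
Adding the same large multiple of $I$ to every $P_i$ leaves (8) unchanged and gives
$$\bar x^\top P_i\bar x=(x-\zeta_i)^\top W_i^{-1}(x-\zeta_i)+b_i,\qquad W_i\succ0 .$$
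Thus (8) is the law of [1], with offsets $b_i$ and with labels that need not follow a cycle.

### 3.2 Attainable sets and certificates

**Definition 1.** Let $c\ge1$ and $\gamma\in(0,1)$. A nonempty compact set $\mathcal T$ is *$(c,\gamma)$-attainable* at a given level if some causal controller, mapping $(x_0,\dots,x_k)$ to $\sigma_k$, ensures
$$\operatorname{dist}(x_k,\mathcal T)\le c\gamma^k(1+\|x_0\|)\qquad\forall k\ge0$$
for all initial states and all trajectories at that level. It is *attainable* if this holds for some $(c,\gamma)$.

A compact set $\mathcal S$ is *robustly globally exponentially stable* (RGES) if all closed-loop trajectories satisfy $\operatorname{dist}(x_k,\mathcal S)\le C\theta^k\operatorname{dist}(x_0,\mathcal S)$ for some $C$ and $\theta\in(0,1)$. A *closed-loop path* is a sequence $(x_k,i_k)$ such that $x_k\in\mathcal X_{i_k}$ and $x_{k+1}$ is a successor of $x_k$ under (5) with $\sigma=\nu(i_k)$.

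**Definition 2.** A *certificate* for $(\mathcal T,\epsilon)$ consists of a law (8), a set of indices $\mathbb D_0$ and an integer $H\ge1$ such that:

- **(C1)** $\mathcal X_i\subset\mathcal T+\epsilon\mathbb B$ for all $i\in\mathbb D_0$;
- **(C2)** along every closed-loop path, $i_0\in\mathbb D_0$ implies $i_1\in\mathbb D_0$;
- **(C3)** along every closed-loop path, $i_H\notin\mathbb D_0$ implies $\|\bar x_H\|\le\|\bar x_0\|/2$.

### 3.3 Robust model-based stabilization

**Theorem 1.** *Consider (5)–(7) and $\epsilon\in(0,1]$.*

*(i) Given a certificate, the set*
$$\mathcal S=\{\Theta\bar x+w:\ i\in\mathbb D_0,\ x\in\mathcal X_i,\ \Theta\in\Sigma_{\nu(i)},\ \|w\|\le\lambda\} \tag{9}$$
*is nonempty, compact, contained in $\mathcal T+\epsilon\mathbb B$ and RGES for (5), (8).*

*(ii) If $\mathcal T$ is $(c,\gamma)$-attainable at level $\lambda+\epsilon$, then a certificate exists at level $\lambda$, with $m$ and $H$ depending only on $(K,N,a,c,\gamma,\epsilon)$.*

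*Proof of (i).* By (C1), $\mathcal S$ is compact. By (C2), it meets no cell with index outside $\mathbb D_0$. Hence $\mathcal S\subset\mathcal T+\epsilon\mathbb B$, and its distance to those cells is at least some $\delta_0>0$. Every point at distance less than $\delta_0$ from $\mathcal S$ is therefore sent into $\mathcal S$ in one step.

Each step satisfies $\|\bar x^+\|\le3a\|\bar x\|$. If $i_k\notin\mathbb D_0$, then no earlier index belongs to $\mathbb D_0$, and (C3) gives
$$1\le\|\bar x_k\|\le(3a)^H2^{-\lfloor k/H\rfloor}\|\bar x_0\| .$$
So $\mathbb D_0$ is eventually reached, and $\mathcal S\neq\emptyset$. If instead $i_k\in\mathbb D_0$, then $x_{k+1}\in\mathcal S$.

Together, these facts give $\operatorname{dist}(x_k,\mathcal S)\le C2^{-k/H}\|\bar x_0\|$ for some constant $C$. When $\operatorname{dist}(x_0,\mathcal S)\ge\delta_0$, the norm $\|\bar x_0\|$ is at most a constant multiple of $\operatorname{dist}(x_0,\mathcal S)$. This proves (i).

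*Proof of (ii).* The proof has six steps. All constants depend only on $(K,N,a,c,\gamma,\epsilon)$.

*Step 1: symmetries.* Call an orthogonal matrix $U$ an *$\eta$-symmetry* if $U\mathcal T$ is within Hausdorff distance $\eta$ of $\mathcal T$, and each $U\Sigma_j\bar U^\top$ is within Hausdorff distance $\eta$ of $\Sigma_j$. The errors $\eta$ add under products.

Suppose that conjugation by $\bar U$ moves each of the $3K+N$ matrices
$$\begin{bmatrix}\Theta_j\\0\end{bmatrix},\qquad \begin{bmatrix}Q_j&0\\0&0\end{bmatrix},\qquad M_j,\qquad \begin{bmatrix}\Pi_l&\rho_l\\0&0\end{bmatrix} \tag{10}$$
by at most $\eta'$. The unit balls in (6) are orthogonally invariant, and $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for $X,Y\succeq0$. Hence $U$ is an $(\eta'+2\sqrt{a\eta'})$-symmetry.

Therefore Lemma 2, applied with sufficient accuracy to any list containing the matrices (10) divided by $2a$, produces paths of $\eta$-symmetries for any prescribed $\eta$.

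*Step 2: a Lyapunov function for large states.* We use relaxed value iteration [19, 13]. Let $V_0=0$ and
$$V_{k+1}(x)=\|x\|+\min_j\max_{[A\ B]\in\Sigma_j}V_k(Ax).$$
Each $V_k$ is even, positively homogeneous and Lipschitz with constant $\Lambda_k=1+a+\dots+a^{k-1}$.

Run the given controller from $x_0$ with $w=0$. At time $t<k$, choose a matrix of the selected mode that maximizes $V_{k-t-1}(Ax_t)$. Summing the resulting inequalities gives $V_k(x_0)\le\sum_{t<k}\|x_t\|+ka\Lambda_k$. Since $\mathcal T\subset2a\mathbb B$, we also have $\|x_t\|\le2a+c\gamma^t(1+\|x_0\|)$. Scaling $x_0$ to infinity yields
$$V_k(x)\le\beta\|x\|,\qquad \beta=\frac c{1-\gamma}.$$

If $V_{k+1}\le(1+\alpha)V_k$ with $\alpha\ge0$, then
$$V_{k+2}(x)\le(1+\alpha)V_{k+1}(x)-\alpha\|x\|\le\big(1+\alpha(1-1/\beta)\big)V_{k+1}(x).$$
Starting from $V_2\le\beta V_1$, this gives $V_{k+1}\le(1+\beta(1-1/\beta)^k)V_k$ for $k\ge1$. Fix $k\ge1$ with $\beta^2(1-1/\beta)^k\le1/2$, and write $V=V_k$ and $\Lambda=\Lambda_k$. Then $\|x\|\le V(x)\le\beta\|x\|$, and the functions
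$$g_j(x)=\max_{[A\ B]\in\Sigma_j}V(Ax)-V(x)+\tfrac12\|x\|$$
satisfy $\min_jg_j(x)\le0$ for every $x$.

For an $\eta$-symmetry $U$, induction gives $|V_t(Ux)-V_t(x)|\le c_t\eta\|x\|$, where $c_0=0$ and $c_{t+1}=ac_t+\Lambda_t$. Hence there is a constant $C_0\ge1$ such that each $g_j$ is $C_0$-Lipschitz and
$$|g_j(Ux)-g_j(x)|\le C_0\eta\|x\|. \tag{11}$$

*Step 3: reachable sets and two partitions.* Set
$$R=2+16a\Lambda,\qquad R_1=2a+c(1+R),\qquad \varrho=a(R_1+3),$$
and choose $h\ge1$ with $c\gamma^h(1+R)\le\epsilon/4$.

For $0\le t\le h$, let $\mathcal W_t$ be the set of states visited at times $k\ge h-t$ by trajectories of the given controller that start in $R\mathbb B$, at level $\lambda+\epsilon$. Then
$$\mathcal W_0\subset\mathcal T+\tfrac\epsilon4\mathbb B,\qquad R\mathbb B\subset\mathcal W_h,\qquad \mathcal W_t\subset R_1\mathbb B .$$
Every point of $\mathcal W_t$ has a mode for which all successors at level $\lambda+\epsilon$ lie in $\mathcal W_{\max(t-1,0)}$. Indeed, take the mode selected after a history that witnesses its membership in $\mathcal W_t$.

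Next, put
$$\kappa=\frac\epsilon{8\varrho},\qquad T=\Big\lceil\frac{2\pi}\kappa\Big\rceil,\qquad L=T+h,\qquad \eta_1=\frac{\kappa}{2\varrho^2}.$$
Lemma 2 and Step 1 give a *coarse* partition, with matrices $P^{(1)}_i$ and tolerance $\tau_1$. Its paths consist of $\eta_1$-symmetries and satisfy (3) with $\eta=\eta_1$. Now put
$$\eta_2=\frac1L\min\Big\{\eta_1,\ \frac{\tau_1}2,\ \frac1{8C_0}\Big\}.$$
Call $U$ a *fine symmetry* if it is an $\eta_2$-symmetry and $\|\bar UP^{(1)}_i\bar U^\top-P^{(1)}_i\|\le\eta_2$ for all $i$. The identity is a fine symmetry.

Apply Lemma 2 again, with the matrices $P^{(1)}_i$ added to the list. This gives the *fine* partition, which is the one used in (8). For any $x,x'$ in the same fine cell, some fine symmetry $U$ satisfies
$$\min_\pm\|\bar U\hat x\pm\hat x'\|\le\eta_2. \tag{12}$$
The number of fine cells does not depend on $n$. The construction of the two partitions uses the given controller only through $(c,\gamma)$.

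*Step 4: unwinding a symmetry.* For $0\le t\le T$, let $\mathcal U_t$ be the set of endpoints of chains $I=U^{(0)},\dots,U^{(t)}$ of $\eta_1$-symmetries whose consecutive terms differ by at most $\kappa$. Define
$$\mathcal Y_t=\begin{cases}\{x:\ Ux\in\mathcal W_0\text{ for some }U\in\mathcal U_t\},&0\le t\le T,\\ \mathcal W_{t-T},&T<t\le L.\end{cases}$$
Note that $\mathcal Y_0=\mathcal W_0\subset\mathcal Y_T$ and $\mathcal Y_t\subset R_1\mathbb B$.

**Claim A.** *For $t\ge1$, every $x\in\mathcal Y_t$ has a mode for which all successors at level $\lambda+\epsilon/2$ lie in $\mathcal Y_{t-1}$.*

For $t>T$, this follows from Step 3. For $t\le T$, take a chain with $y=U^{(t)}x\in\mathcal W_0$, and use the mode $j$ of $y$. A successor $x^+=\Theta\bar x+w$ has norm at most $\varrho$, and
$$U^{(t-1)}x^+=U^{(t)}\Theta\,\bar U^{(t)\top}\bar y+U^{(t)}w+(U^{(t-1)}-U^{(t)})x^+ .$$
The right-hand side equals $\Theta'\bar y+w'$ with $\Theta'\in\Sigma_j$ and
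$$\|w'\|\le\lambda+\epsilon/2+\eta_1\varrho+\kappa\varrho\le\lambda+\epsilon .$$
Thus $U^{(t-1)}x^+\in\mathcal W_0$, which proves the claim.

*Step 5: one mode for a whole cell.* For $1\le t\le L$, let $\mathcal Z_t$ be the set of $x$ such that $\|Ex-y\|\le\kappa$ for some $y\in\mathcal Y_t$ and some product $E$ of $L-t$ fine symmetries.

**Claim B.** *If a fine cell meets $\mathcal Z_t$, then one mode sends the whole cell, at level $\lambda$, into $\mathcal Z_{t-1}$ when $t\ge2$, and into $\mathcal Z_T$ when $t=1$.*

Let $x'$ belong to the cell, with $\|Ex'-y\|\le\kappa$ as in the definition of $\mathcal Z_t$. Let $j$ be the mode of $y$ in Claim A. For any $x$ in the cell, (12) and (4) give a fine symmetry $U$ with $\|Ux-x'\|\le\kappa$. So $E'=EU$ is a product of $L-t+1$ fine symmetries, and
$$\|E'x-y\|\le2\kappa. \tag{13}$$
A successor $x^+$ under mode $j$ then satisfies $E'x^+=\Theta'\bar y+w'$, with $\Theta'\in\Sigma_j$ and
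$$\|w'\|\le\lambda+L\eta_2\varrho+2a\kappa\le\lambda+\epsilon/2 .$$
By Claim A, $y^+=E'x^+$ belongs to $\mathcal Y_{t-1}$. This settles the case $t\ge2$.

For $t=1$, the accumulated error is removed using the coarse partition. Here $y^+\in\mathcal W_0$. Each coarse form $P^{(1)}_i$ takes values at $\hat x^+$ and $\hat y^+$ that differ by at most $L\eta_2\le\tau_1/2$. Hence $x^+$ and $y^+$ belong to the same enlarged coarse cell.

Sample the path provided by Lemma 2 at the times $k/T$, and use (4). This yields $U\in\mathcal U_T$ with $\|Ux^+-y^+\|\le\kappa$. Since $U^\top y^+\in\mathcal Y_T$, we obtain $x^+\in\mathcal Z_T$, with $E=I$. Claim B is proved.

*Step 6: the certificate.* The *rank* of a nonempty fine cell is the least $t$ such that it meets $\mathcal Z_t$, and is infinite if there is no such $t$. Label each cell of finite rank with the mode of Claim B. Let $\mathbb D_0$ index the cells of rank at most $T$. Claim B gives (C2).

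For $x$ in such a cell, (13) holds with $Uy\in\mathcal W_0$ for some $\eta_1$-symmetry $U$. Hence
$$\operatorname{dist}(x,\mathcal T)\le\epsilon/4+2\kappa+\eta_1+L\eta_2\le\epsilon ,$$
which is (C1).

A cell of infinite rank does not meet $R\mathbb B$, because $R\mathbb B\subset\mathcal Z_L$. Pick a point $x'$ in it, and label the cell with a mode $j$ such that $g_j(x')\le0$. By (11), (12), evenness and homogeneity, every $x$ in the cell satisfies
$$g_j(x)\le2C_0\eta_2\|\bar x\|\le\tfrac14(1+\|x\|).$$
Since $\|B+w\|\le2a$ and $\|x\|\ge R$, it follows that
$$V(x^+)\le V(x)-\tfrac14\|x\|+\tfrac14+2a\Lambda\le\theta V(x),\qquad \theta=1-\frac1{8\beta}.$$
Empty cells are labelled arbitrarily.

By Claim B, a path reaches $\mathbb D_0$ at most $h$ steps after visiting a cell of finite rank. So $i_H\notin\mathbb D_0$ forces infinite ranks up to time $H-h$. In that case
$$\|\bar x_H\|\le2(3a)^h\|x_{H-h}\|\le2(3a)^h\beta\,\theta^{H-h}\|x_0\| .$$
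Taking $H$ large enough gives (C3). ∎

**Remark 1.** Each partition has its own role. Replacing a state by another point of its cell causes a small symmetry error, and these errors add up over time. The fine partition keeps their sum small for $L$ steps. The coarse partition then converts the accumulated error into a path from the identity, which the disturbance margin absorbs in $T$ steps.

## 4 Data-driven control for switched affine systems

### 4.1 Measurement noise and consistent models

As in [1], each mode $j$ is known only through $p_j$ experiments, which satisfy
$$X_j^+=A_jX_j+B_j\mathbf 1^\top+\Omega_j$$
for an unknown noise matrix $\Omega_j\in\mathbb R^{n\times p_j}$. The two assumptions of [1] are kept.

**Assumption 1.** Each matrix $\begin{bmatrix}X_j\\ \mathbf 1^\top\end{bmatrix}$ has full row rank.

**Assumption 2.** For each $j$, $[I\ \ \Omega_j]\,\Psi_j\,[I\ \ \Omega_j]^\top\succeq0$, where $\Psi_j\in\mathbb S^{n+p_j}$ is known and its lower right $p_j\times p_j$ block is negative definite.

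Define
$$Y_j=\begin{bmatrix}I&X_j^+\\0&-X_j\\0&-\mathbf 1^\top\end{bmatrix},\qquad Y_j\Psi_jY_j^\top=\begin{bmatrix}\Xi_{j1}&\Xi_{j2}\\ \Xi_{j2}^\top&\Xi_{j3}\end{bmatrix},\qquad \Xi_{j1}\in\mathbb S^n .$$
The models consistent with the data form the set
$$\Sigma_j=\{\Theta:\ [I\ \ \Theta]\,Y_j\Psi_jY_j^\top[I\ \ \Theta]^\top\succeq0\}.$$
The assumptions give $\Xi_{j3}\prec0$. Put
$$M_j=-\Xi_{j3}^{-1},\qquad \Theta_j=\Xi_{j2}M_j,\qquad Q_j=\Xi_{j1}+\Xi_{j2}M_j\Xi_{j2}^\top. \tag{14}$$
Completing the square shows that $\Theta\in\Sigma_j$ if and only if $(\Theta-\Theta_j)M_j^{-1}(\Theta-\Theta_j)^\top\preceq Q_j$. The true model is consistent, so $Q_j\succeq0$, and $\Sigma_j$ has exactly the form (6); see also [4].

Replacing $(Q_j,M_j)$ by $(Q_j/s,sM_j)$, with $s>0$ rational, does not change $\Sigma_j$. This rescaling may be made before choosing $a$.

### 4.2 Main result

**Theorem 2.** *Fix $K,N,a,c,\gamma$ and a rational $\epsilon\in(0,1]$. There exist an integer $m$, independent of $n$ and of the number of experiments, and an algorithm with the following properties. Its input consists of rational data satisfying Assumptions 1 and 2, a rational level $\lambda$ and a rational target (6), such that (7) holds.*

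*(i) The algorithm runs in time polynomial in the input size. It returns either a law (8) with $m$ quadratic functions or the answer "not attainable".*

*(ii) If it returns a law, then the set (9) is contained in $\mathcal T+\epsilon\mathbb B$ and is RGES at level $\lambda$, for all constant or time-varying models consistent with the data.*

*(iii) It returns a law whenever $\mathcal T$ is $(c,\gamma)$-attainable for (5) at level $\lambda+\epsilon$.*

*Proof.* The algorithm computes (14), builds the two partitions in the proof of Theorem 1, and tests every choice of $(\nu,\mathbb D_0)$ with the horizon $H$ of that proof. It returns a choice satisfying (C1)–(C3) if there is one. Items (ii) and (iii) then follow from Theorem 1. It remains to prove (i). All tolerances and grids can be chosen rational.

*Construction of the partitions.* Apart from a fixed number of matrix operations, the only task is Step 2 of Lemma 2. Failing to be $(\delta/4)$-exchangeable with every listed triple is a Boolean combination of a fixed number of inequalities of degree at most two. Lemma 3 finds such a unit vector, or shows that none exists.

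When one is found, append a rational unit vector within distance $\delta/32$ of it, obtained by rounding in stereographic coordinates. The new vector is not $(\delta/8)$-exchangeable with any listed triple. Step 1 of Lemma 2 therefore still bounds the number of rounds by $m_0$.

*Test of a certificate.* There are at most $(2K)^m$ candidates and $m^{H+1}$ index sequences. The successors of $x_k$ under mode $j$ are exactly the vectors
$$x_{k+1}=\Theta_j\bar x_k+Q_jv_k+w_k,\qquad v_k^\top Q_jv_k\le\bar x_k^\top M_j\bar x_k,\qquad \|w_k\|^2\le\lambda^2 .$$
For a fixed index sequence, every $x_k$ is thus an affine function of $x_0$ and the $v_t,w_t$. After this substitution, a violation of (C2) or (C3) is described by a fixed number of quadratic inequalities.

A point $x\in\mathcal X_i$ violates (C1) if and only if, for each $l$, there are a unit vector $y_l$ and a scalar $s_l\ge0$ such that
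$$y_l^\top\Pi_ly_l\le s_l^2,\qquad y_l^\top(x-\rho_l)>s_l+\epsilon .$$
Lemma 3 decides each of these systems in polynomial time. ∎

The next statement gives the resulting equivalence and the comparison with [1].

**Corollary 1.** *Under Assumptions 1 and 2, let $\mathcal O\subset\mathbb R^n$ be open. The following statements are equivalent for (5).*

*(a) Some compact subset of $\mathcal O$ is attainable at a level larger than $\lambda$.*

*(b) At some level larger than $\lambda$, there is a certificate for a pair $(\mathcal T,\epsilon)$ with $\mathcal T+\epsilon\mathbb B\subset\mathcal O$.*

*(c) At some level larger than $\lambda$, a law (8) makes a compact subset of $\mathcal O$ RGES.*

*If the LMIs of [1, Theorem 2] hold for some cycle, then these statements hold with $\mathcal O$ equal to the interior of the attractor certified there.*

*Proof.* Under (a), cover the compact set by finitely many closed balls contained in $\mathcal O$, and let $\mathcal T$ be their union. Theorem 1(ii), applied at an intermediate level with a small $\epsilon$, gives (b). Theorem 1(i) gives (b)⇒(c), and (c)⇒(a) is immediate.

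For the last assertion, let $q_i(x)=(x-\zeta_i)^\top W_i^{-1}(x-\zeta_i)$, $\mu\in(0,1)$ and $\delta_i>0$ come from the LMIs of [1], with indices taken along the cycle $\nu$. By a Schur complement, these LMIs imply
$$q_{i+1}(\Theta\bar x+w)\le(1-\mu)q_i(x)+\mu-\delta_i(\lambda^2-\|w\|^2) \tag{15}$$
for all $x,w$ and all $\Theta\in\Sigma_{\nu(i)}$. Being strict, they remain valid when $\lambda$ is replaced by some $\lambda'>\lambda$.

Take a level in $(\lambda,\lambda')$. Under the law of [1], the function $q=\min_iq_i$ then satisfies $q(x^+)\le(1-\mu)q(x)+\mu r$ for some $r\in(0,1)$. Hence $\{q\le r\}$ is attainable at that level. It is a compact subset of the open set $\{q<1\}$, which gives (a). ∎

**Remark 2.** The bound on $m$, and hence the degree of the polynomial in Theorem 2, is a tower of exponentials in the fixed parameters. The algorithm is therefore not a practical substitute for the LMIs of [1]. It shows that, at fixed accuracy and bounds, their conservatism can be removed without exponential growth in the state dimension.

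## 5 Optimization

Let $x_d$ be a desired operating point. Denote by $r^*(\lambda)$ the infimum of the radii $r$ such that $x_d+r\mathbb B$ is $(c,\gamma)$-attainable at level $\lambda$. This infimum ranges over all causal controllers with these decay constants.

Suppose that $r^*(\lambda+\epsilon)\le r_{\max}$, and choose $a$ also larger than $\|x_d\|$ and $(r_{\max}+1)^2$. Run the algorithm of Theorem 2 for $r=\epsilon,2\epsilon,\dots$, and stop at the first success. The first multiple of $\epsilon$ exceeding $r^*(\lambda+\epsilon)$ is an attainable radius at level $\lambda+\epsilon$. Hence the resulting attractor satisfies
$$\mathcal S\subset x_d+\big(r^*(\lambda+\epsilon)+2\epsilon\big)\mathbb B .$$
For fixed $(K,a,c,\gamma,\epsilon)$, this takes polynomial time. Neither a cycle nor the parameter $\mu$ of [1] has to be selected.

## 6 Examples

Both examples are treated analytically, with $\lambda=\epsilon=0.1$. Each mode is tested at the $2n$ points $\pm d\,e_k$, where the $e_k$ are the basis vectors. The noise bound is $\Omega_j\Omega_j^\top\preceq2n\lambda^2I$. Any two consistent models of the same mode then satisfy
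$$\|A-A'\|\le\frac{2\sqrt n\,\lambda}d,\qquad \|B-B'\|\le2\lambda. \tag{16}$$

### 6.1 A system for which every cycle fails

Let $n\ge2$ and $K=4$, and let $\mathcal R_j$ be the planar rotation by $j\pi/4$. Take $\|B_j\|\le1$ and
$$A_j=\operatorname{diag}\big(\mathcal R_j\operatorname{diag}(\tfrac12,2)\mathcal R_j^\top,\ F_j\big),\qquad \|F_j\|\le0.9 .$$
Every product of these matrices has a diagonal block of determinant one, so none is Schur stable. Inequality (15) would make the product along the cycle Schur stable. The LMIs of [1] are therefore infeasible for all cycles and all $\mu$.

On the other hand, every planar direction lies within $\pi/8$ of one of the four contracting axes. Since $\frac14\cos^2\frac\pi8+4\sin^2\frac\pi8<0.81$, we have $\min_j\|A_jx\|\le0.9\|x\|$.

Take $d\ge4\sqrt n$. By (16), the minimizing mode gives $\|x^+\|\le0.95\|x\|+1.4$ at level $0.2$, for all consistent models. Thus $28\mathbb B$ is $(1,0.95)$-attainable at that level. After rescaling $(Q_j,M_j)$ with $s=2n$, the bound $a$ is independent of $n$. For rational data, Theorem 2 returns a stabilizing law whose number of quadratic functions is the same in every dimension.

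### 6.2 An unbounded gain in the size of the attractor

Consider the scalar system $x^+=\alpha x\pm1+w$, with $\alpha\in[1/2,1)$ and $d=0.4/(1-\alpha)$. By (15), the half-widths $r_i$ of the intervals certified in [1] satisfy $r_{i+1}\ge\alpha r_i+\lambda$. For any cycle, each of them is therefore at least $0.1/(1-\alpha)$.

By (16), all consistent slopes lie in $(0,\gamma]$, where $\gamma=(1+\alpha)/2$. Select the mode whose affine term opposes the sign of $x$. At level $0.2$, this gives $|x^+|\le\max\{1.4,\gamma|x|\}$, so $[-1.4,1.4]$ is $(1,\gamma)$-attainable.

Theorem 1 thus certifies an attractor inside $[-1.5,1.5]$ for every $\alpha$. The attractors certified by [1] become arbitrarily large as $\alpha\to1$.

## 7 Conclusion

A partition lemma based on approximate symmetries has been applied to the data-driven control of switched affine systems. Under the data assumptions of [1], and for time-varying consistent models, quadratic switching laws with offsets match all causal controllers up to an arbitrary margin on the disturbance and on the target. For a fixed accuracy, norm bound, decay estimate and numbers of modes and target ellipsoids, the number of quadratic functions is independent of the dimension and the design takes polynomial time. Obtaining constants of practical size, and a converse for unknown but constant matrices, are left for future work.
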